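# Learning a Hidden Alphabet Indexing and a Bounded Union of Regular Patterns from Random Positive Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Motif discovery becomes more accurate when amino acids are grouped into a few classes, but the grouping is usually supplied by an expert or sought heuristically with negative examples. This paper gives an algorithm that learns it from random positive examples alone. The examples come from at most $k$ extended regular patterns with at most $m$ variables each, written over an unknown partition of the alphabet. Variables are filled with independent letters from an unknown background distribution, and each constant with a background letter conditioned on its class. The lengths of the substituted strings may follow any joint distribution. For fixed $k$ and $m$, the algorithm finds a partition and at most $k$ such patterns, with their probabilities, that reproduce the distribution of the examples within $\varepsilon$. Its time is polynomial in the length of the examples, $1/\varepsilon$, and the inverse of the least letter frequency. It finds the exact partition if different classes have noticeably different contexts, and such a condition is necessary. Given enough time, it also selects $k$ and $m$ automatically.

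## 1 Introduction

An *alphabet indexing* groups the letters of a large alphabet into classes whose members play the same role. A well-known example divides the twenty amino acids into three classes by hydropathy [12]. Arimura, Fujino, Shinohara and Arikawa [1] applied minimal multiple generalization [2] to positive examples of transmembrane domains. Their hypotheses were unions of at most $k$ regular patterns with at most $m$ variables. They reported positive and negative accuracies of $(70.4\%,71.3\%)$ on raw sequences, and $(89.1\%,85.0\%)$ in an experiment with the hydropathy indexing. The indexing and the parameters $k,m$ were all chosen by hand, and the automatic selection of $k$ and $m$ was left open. This paper asks whether the whole hypothesis space, including the indexing, can be found efficiently from positive examples.

The system BONSAI of Shimozono et al. [15] looks for an indexing by local search, using both positive and negative examples. Shimozono and Miyano [14] showed that finding an indexing which keeps the two kinds of examples apart is NP-hard, and that a local search version is PLS-complete. Trying all indexings takes time exponential in the alphabet size. Later work on regular patterns treats compactness [17], the choice of the number of patterns by description length [4], and random examples [7]. In these results the constants of the patterns are visible in the data.

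We study random examples in which a motif is planted in background letters, as is common in statistical motif discovery [13]. Table 1 shows such examples.

| example (visible) | classes (hidden) | placement (hidden) | pattern (hidden) |
|---|---|---|---|
| `KSLVTDGQ` | `01221010` | `??22?01?` | `*22*01*` |
| `AIRPWE` | `220110` | `2201??` | `*22*01*` |
| `NHTFYL` | `001212` | `??121?` | `*121*` |

Table 1: Examples generated under the hydropathy indexing. A variable is written `*`, and `?` marks a background letter.

Our main result, Theorem 2, learns the distribution of such examples in polynomial time for fixed $k$ and $m$, provided that every letter has inverse polynomial frequency. The output again consists of an indexing and at most $k$ patterns with at most $m$ variables. The number of classes is unrestricted. The patterns may resemble each other, and no example needs to be short. The output indexing never splits a true class, and it is exact when the classes have an inverse polynomial *gap*, defined in Section 2. The output patterns need not be the original ones, because the distribution does not always determine them. To our knowledge, this is the first polynomial time guarantee for learning an indexing together with a union of regular patterns.

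The difficulty is that the signals of different patterns can cancel. Take two classes of equal probability, and let the patterns be the strings of length $t$ with even parity, equally weighted. Then any $t-1$ positions look like pure background. Moreover, the variables turn $k$ patterns into a mixture of up to $k(l+1)^m$ product distributions on strings of length at most $l$. General algorithms for such mixtures [8, 10] are not polynomial in the number of components. Clustering letters by their contexts is a classical idea [5], but the guarantee of Stratos et al. [16] concerns a Markov model and needs a rank condition.

We show that cancellation is limited by the number of patterns alone. Statistics of letter counts reveal the classes of all but $k^2(k-1)$ constants of each pattern of noticeable weight, however long it is and however many variables it has (Theorem 3). The proof uses a Wronskian argument of the kind found in [6, 18]. The few remaining positions are then examined by aligning the examples.

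## 2 Indexed Patterns and Their Sources

In this section, we define the learning problem. Let $\Sigma$ be an alphabet of $\sigma\ge2$ *letters*. An *indexing* is a partition $\varphi$ of $\Sigma$, and its members are *classes*. A *regular pattern over $\varphi$* is a string of classes, called *constants*, and mutually distinct variables. Its language consists of the strings obtained by replacing each constant with one of its letters and each variable with a possibly empty string.

Fix a bound $l\ge1$ on the length of examples. A *placement* of a pattern replaces each variable with zero or more marks `?`, so that the total length is at most $l$. A *background* is a distribution $\pi$ on $\Sigma$ under which every class has positive probability. A placement $z$ defines a product distribution $\mu_z$ on strings. A position marked `?` has the law $\pi$, and a position holding a class $A$ has the law $\pi(\cdot\mid A)$.

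**Definition.** For $k,m\ge1$, a *$(k,m)$-source* consists of an indexing $\varphi$, a list $P$ of at most $k$ regular patterns over $\varphi$ with at most $m$ variables each, a background $\pi$, and an arbitrary distribution $\nu$ on the placements of members of $P$. It generates examples with the distribution $D=\sum_z\nu(z)\mu_z$.

Placements of different members of $P$ are regarded as distinct. There are at most $M=k(l+1)^m$ placements. The *weight* of a pattern is the total probability of its placements.

Let $\rho(a)$ be the expected number of occurrences of $a$ in an example. For $A\subseteq C\subseteq\Sigma$, put $\rho(C)=\sum_{a\in C}\rho(a)$ and $\rho(A\mid C)=\rho(A)/\rho(C)$. We assume that the target source has *frequencies at least $\gamma$*, that is,
$$\pi(a)\ge\gamma\quad\text{and}\quad\rho(a)\ge\gamma\qquad(a\in\Sigma).$$
In particular, $\sigma\le1/\gamma$. The learner knows $\Sigma$, $l$ and $\gamma$, and receives independent examples from $D$. For a signed measure $G$, we write $\|G\|=\sum_x|G(x)|$ and $G(h)=\sum_xG(x)h(x)$.

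A *context* is a string $u\square v$ with one hole. The *context distribution* of a letter $a$ is
$$D_a(u\square v)=D(uav)/\rho(a).$$
The *gap* $\Delta$ of the source is the minimum of $\|D_a-D_b\|$ over letters $a,b$ in different classes. It is infinite if there is only one class.

A partition $\psi$ is *sound* if each of its members, called *cells*, is a union of classes. We write $\psi(x)$ and $\psi(p)$ for the results of replacing letters and constants by their cells. The operator $R_i$ redraws the $i$-th letter of a string, if there is one, from $\rho(\cdot\mid C)$, where $C$ is its cell. Put $R_\psi=R_1\cdots R_l$. If $\psi$ is sound, then $DR_\psi$ is generated by a $(k,m)$-source with indexing $\psi$, patterns $\psi(p)$, and background
$$\pi_\psi(a)=\pi(C)\rho(a\mid C)\qquad(a\in C\in\psi).$$
For a function $h$ on strings, let $h_{i,a}(u\square v)$ be $h(uav)$ if $|u|=i-1$, and $0$ otherwise.

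**Lemma 1**

1. *If $a,b$ lie in one class $A$, then $\rho(a\mid A)=\pi(a\mid A)$ and $D_a=D_b$.*
2. *For every partition $\psi$ and function $h$,*
$$(D-DR_i)(h)=\sum_{C\in\psi}\sum_{a,b\in C}\rho(a)\rho(b\mid C)\,(D_a-D_b)(h_{i,a}).$$
3. *If $\hat D$ is generated by a source in which $a,b$ share a class, then $\|D_a-D_b\|\le4l\|D-\hat D\|/\gamma$.*

*Proof.* Given the string of classes, the letters are independent, and a letter of class $A$ has the law $\pi(\cdot\mid A)$. This gives (1). For (2), note that
$$DR_i(uav)=\rho(a)\sum_{b\in C}\rho(b\mid C)D_b(u\square v)$$
when $|u|=i-1$ and $a\in C$.

For (3), we may assume $l\|D-\hat D\|<\gamma$. The measures $D(uav)$ and $\hat D(uav)$ on contexts differ by at most $l\|D-\hat D\|$, so both are nonzero. Normalizing them gives $\|D_a-\hat D_a\|\le2l\|D-\hat D\|/\gamma$. The same holds for $b$, and $\hat D_a=\hat D_b$ by (1). ∎

The gap cannot be dispensed with. If $\psi$ merges two classes that attain it, then Lemma 1(2) gives $\|D-DR_\psi\|\le l^2\Delta$. Thus $\Omega(1/(l^2\Delta))$ examples are needed to distinguish the target from a source with another indexing.

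## 3 Learning Algorithm

In this section, we state the main results and present the algorithm. Let $0<\varepsilon,\delta<1$ and $\Lambda=l/(\gamma\varepsilon\delta)$.

**Theorem 2** *Given $k,m,\varepsilon,\delta$ and examples from a $(k,m)$-source with frequencies at least $\gamma$, the algorithm* **Learn** *runs in time $\Lambda^{m\cdot\mathrm{poly}(k)}$. With probability at least $1-\delta$, it returns a $(k,m)$-source whose indexing $\psi$ is sound and whose distribution $\hat D$ satisfies $\|D-\hat D\|\le\varepsilon$. In that case, $\psi=\varphi$ whenever $\varepsilon<\gamma\Delta/(4l)$.*

This guarantee also controls the two accuracies used in [1]. The union of the output patterns covers at least $1-\varepsilon$ of the positive examples. For any given distribution $D^-$ of negative examples, consider the rule that accepts $x$ when $\hat D(x)>D^-(x)$. It maximizes $\hat D(X)-D^-(X)$ over all sets $X$. Hence the sum of its two accuracies is within $\varepsilon$ of the best possible for any rule.

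The first stage of the algorithm does not depend on $m$.

**Theorem 3** *For a $(k,m)$-source with frequencies at least $\gamma$ and arbitrary $m$, a partition $\psi$ can be computed from the letter counts of the examples in time $\Lambda^{\mathrm{poly}(k)}$, so that the following holds with probability at least $1-\delta$. The partition is sound. In every pattern of weight at least $\varepsilon$, all but at most $k^2(k-1)$ occurrences of constants are cells of $\psi$. Every class that occurs more than $k(k-1)$ times in such a pattern is a cell of $\psi$.*

### 3.1 Parameters and procedures

Put $d=(k+1)^2$, and let $\kappa=\kappa(k)\ge6$ be the polynomial in Lemma 7 below. Define
$$B=2M(l/\gamma^2)^{k^3},\qquad \xi=\frac{\varepsilon^2}{48B},\qquad \theta=\frac{\xi}{20kl},$$
$$K=2k(l+1)^{k+1}+2k(l+1)\gamma^{-k^2}+l\sigma,\qquad N=\lceil2K/\xi\rceil,$$
$$\eta_1=N^{-\kappa-2}(\sigma l)^{-d},\qquad \eta_2=\frac{\xi}{k^3\sigma^{k^3}l}.$$
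These numbers and their inverses are at most $\Lambda^{m\cdot\mathrm{poly}(k)}$. The algorithm is shown in Figures 1 to 3. A *test* is a function from contexts to $[0,1]$.

```
Learn(k, m)
1  ψ := {Σ};
2  repeat ψ := Split(ψ, Comp(ψ), η1) until ψ does not change;
3  ψ := Split(ψ, Align(ψ, Guess(ψ)), η2);
4  Return Fit(ψ, Guess(ψ));
```
Figure 1: Algorithm for learning an indexing and patterns

```
Split(ψ, H, η)
1  Estimate D_a(h) within η/(4σ) for all letters a and all h in H;
2  Join two letters of one cell of ψ by an edge if their
       estimates differ by at most η/(2σ) for every h in H;
3  Return the partition into connected components;
```
Figure 2: Algorithm for refining a partition by a set of tests

**Composition tests.** A *count event* prescribes the number of letters from each of at most $k+1$ cells. For each count event and each $w\in\Sigma^t$ with $0\le t<d$, the set $\mathrm{Comp}(\psi)$ contains the following test. Its value is $0$ if the context violates the count event. Otherwise, it is $l^{-t}$ times the number of $t$-tuples of distinct positions, not necessarily increasing, whose letters spell $w$. These tests depend only on letter counts.

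**Guesses.** A *guess* $(Q,\beta)$ consists of a nonempty list $Q$ of at most $k$ patterns over $\psi$ with at most $m$ variables each, and a distribution $\beta$ on cells with $\beta(C)\ge\gamma$ for all $C$. For a placement $z$ of $Q$, let $\hat\mu_z$ be its distribution under the background $a\mapsto\beta(C)\rho(a\mid C)$. Define
$$F_z(x)=\hat\mu_z(x)\Big/\sum_{z'}\hat\mu_{z'}(x),$$
where $z'$ ranges over the placements of the guess and $0/0=0$. We define $F_z$ for a *pair* of guesses in the same way, summing over the placements of both. The factors $\rho(a\mid C)$ cancel. Thus $F_z(x)$ depends only on $\psi(x)$, and the learner can compute it.

The procedure $\mathrm{Guess}(\psi)$ draws $\lceil\theta^{-1}\ln(2k(\sigma+4)/\delta)\rceil$ examples. It collects all patterns with at most $m$ variables that match $\psi(x)$ for one of these examples $x$. Each example contributes at most $(m+1)(l+1)^{2m}$ patterns. It also estimates the vector $(\rho(C))_{C\in\psi}$ by $\hat\rho$, within $\theta$ in norm. For every nonempty list $Q=(q_j)$ of at most $k$ collected patterns and all multiples $\hat w_j\in[0,1]$ of $\theta$, it computes
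$$\hat y(C)=\hat\rho(C)-\sum_j\hat w_j\cdot(\text{number of occurrences of }C\text{ in }q_j).$$
By linear programming, it finds a vector $y'\ge0$ nearest to $\hat y$ in norm subject to $y'(C)\ge\gamma\|y'\|$ for all $C$. It outputs the guess $(Q,y'/\|y'\|)$, using the uniform distribution if $y'=0$.

**Alignment tests.** Let $z$ be a placement of one of the guesses. Let $I$ be a set of at most $k^3$ of its positions, and let $w$ assign letters to $I$. We call
$$h(x)=F_z(x)\cdot\mathbf 1[x_I=w]$$
an *alignment function*. The set $\mathrm{Align}$ consists of the tests $h_{i,a}$ for all alignment functions $h$, positions $i$ and letters $a$.

```
Fit(ψ, guesses)
1  Let Φ be the set of the functions F_z of all pairs of guesses;
2  For every F in Φ, estimate within θ its mean under D (from examples)
       and under every placement of every guess (by simulation);
3  For every guess, find by linear programming a mixture of its placements
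       that minimizes the largest estimated difference from D over Φ;
4  Choose the guess (Q, β) and mixture with the smallest such difference;
5  Estimate each ρ(·|C) by a distribution ρ'(·|C) within θ in norm;
6  Return ψ, Q, the background β(C)ρ'(a|C), and the chosen mixture;
```
Figure 3: Algorithm for fitting patterns to a partition

### 3.2 Basic properties

There are at most $\sigma+4$ calls of Split, Guess and Fit. Each uses fresh examples and is allowed failure probability $\delta/(\sigma+4)$. Every estimated quantity is the mean of a random variable in $[0,l]$, or a ratio of two such means with denominator at least $\gamma$. The simulations need only strings of cells. The numbers of guesses and tests are $\Lambda^{m\cdot\mathrm{poly}(k)}$. Hence Hoeffding's inequality gives the time bound of Theorem 2.

From now on, we assume that all estimates have the stated precision, and that each call of Guess draws an example from every pattern of weight at least $\theta$. This has probability at least $1-\delta$.

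**Lemma 4** *If $\psi$ is sound, then so is $\mathrm{Split}(\psi,H,\eta)$. Any two letters $a,b$ in one of the new cells satisfy $|(D_a-D_b)(h)|\le\eta$ for all $h\in H$.*

*Proof.* Letters of one class are joined, by Lemma 1(1). The true values differ by at most $\eta/\sigma$ along an edge, and a simple path has fewer than $\sigma$ edges. ∎

Let $\bar c$ be the expected number of marks `?` in a placement. A guess $(Q,\beta)$ is *good* if $Q$ contains $\psi(p)$ for every $p\in P$ of weight at least $\theta$, and
$$\bar c\sum_C|\beta(C)-\pi(C)|\le8kl\theta.$$

**Lemma 5** *If $\psi$ is sound, then $\mathrm{Guess}(\psi)$ outputs a good guess.*

*Proof.* The images of the patterns of weight at least $\theta$ are collected. Take them as $Q$, and round their weights to obtain $\hat w_j$. The expected number of background letters in $C$ is $y(C)=\bar c\,\pi(C)$. Each rounded or omitted pattern causes an error of at most $l\theta$. So $\|\hat y-y\|\le2kl\theta$.

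The vector $y$ satisfies the constraints on $y'$, and therefore $\|y'-y\|\le4kl\theta$. Moreover,
$$\|\bar c\beta-y'\|=\bigl|\bar c-\|y'\|\bigr|\le\|y-y'\|.$$
Thus $\|\bar c\beta-y\|\le8kl\theta$. ∎

## 4 Splitting by Compositions

In this section, we show that Line 2 of Learn leaves only a few positions of each pattern unresolved.

### 4.1 Sums of products of linear polynomials

Let $\lambda_1,\lambda_2,\lambda_3$ be real numbers, let $n_{jr}$ be nonnegative integers, and let $W_1,\dots,W_k\ge0$ have sum $1$. Put
$$f_j(s)=\prod_{r=1}^3(1+\lambda_rs)^{n_{jr}},\qquad f(s)=\sum_{j=1}^kW_jf_j(s).$$
We write $[s^t]f$ for the coefficient of $s^t$. The next lemma adapts the Wronskian arguments of [6, 18].

**Lemma 6** *If $[s^t]f=0$ for $1\le t\le d$ and $W_1>0$, then $\deg f_1\le k(k-1)$.*

*Proof.* Let $V=\prod_r(1+\lambda_rs)$. Each $g\in\{1,f_1,\dots,f_k\}$ satisfies $g'=gS/V$ for a polynomial $S$ of degree at most $2$. It follows that $g^{(i)}=gU_i/V^i$ with $\deg U_i\le2i$, by the recurrence
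$$U_0=1,\qquad U_{i+1}=U_i'V+U_iS-iU_iV'.$$
Hence the Wronskian of any $n$ such polynomials has the form
$$\mathrm{Wr}(g_1,\dots,g_n)=g_1\cdots g_n\,U/V^{n(n-1)/2},\qquad\deg U\le n(n-1),\tag{1}$$
where $U$ is a polynomial. It is nonzero if the $g_i$ are linearly independent.

We first show that $f=1$. Otherwise, choose a basis $g_1,\dots,g_n$ of the span of $1,f_1,\dots,f_k$ from among these polynomials. Since $g_i(0)=V(0)=1$, its Wronskian vanishes at $0$ to order at most $n(n-1)$. Replacing a suitable $g_i$ by $f-1$ multiplies the Wronskian by a nonzero constant. The new column contains derivatives of $f-1$ of order at most $n-1$. So $f-1$ vanishes at $0$ to order at most
$$n(n-1)+(n-1)=n^2-1<d.$$
This contradicts the assumption.

Now consider the set of vectors $W'\ge0$ with $\sum_jW'_jf_j=1$. Evaluation at $0$ shows that it is a bounded polytope. It contains $W$, so some vertex $W'$ has $W'_1>0$. The polynomials in the support of a vertex are linearly independent. Call them $f_1,g_2,\dots,g_n$, where $n\le k$. Then
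$$\mathrm{Wr}(1,g_2,\dots,g_n)=W'_1\,\mathrm{Wr}(f_1,g_2,\dots,g_n)\ne0.$$
Applying (1) to both sides gives $\tilde U=W'_1f_1U$, where $U\ne0$ and $\deg\tilde U\le k(k-1)$. The lemma follows. ∎

For a quantitative version, we use the following case of quantifier elimination [3, Theorem 14.16]. Let $Y\subseteq\mathbb R$ be defined by an existential formula with three quantified real variables. Suppose that its polynomials have degree at most $e\ge2$ and integer coefficients of at most $b$ bits. Then $Y$ has a quantifier-free definition by integer polynomials whose coefficients have at most $b\,e^{O(1)}$ bits. This bound does not depend on the number of polynomials.

**Lemma 7** *There is a polynomial $\kappa(k)\ge6$ with the following property. Let $N\ge\max\{l,2\}$ be an integer. Suppose that all $n_{jr}\le l$, all $|\lambda_r|\le1$, and $W_1\ge1/N$. Suppose also that more than $k(k-1)$ factors of $f_1$, counted with multiplicity, have $|\lambda_r|\ge1/N$. Then $|[s^t]f|\ge N^{-\kappa}$ for some $1\le t\le d$.*

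*Proof.* Fix the exponents and the set $J=\{r:|\lambda_r|\ge1/N\}$. Let $\lambda$ vary over the compact set $Z\subseteq[-1,1]^3$ on which $|\lambda_r|\ge1/N$ for all $r\in J$. Let $\Pi(\lambda)$ be the polyhedron of all $(W,y)$ such that
$$W\ge0,\quad\sum_jW_j=1,\quad NW_1\ge1,\quad-y\le[s^t]f\le y\quad(1\le t\le d).$$
By compactness, $y$ attains a minimum $y^*$ over all these polyhedra. Since $\deg f_1>k(k-1)$ throughout $Z$, Lemma 6 gives $y^*>0$. No $\Pi(\lambda)$ contains a line, so the minimum is attained at a vertex.

Let $Y$ be the set of $y$-coordinates of vertices of $\Pi(\lambda)$ for $\lambda\in Z$. A vertex is the unique solution of $k+1$ tight constraints. By Cramer's rule, its coordinates are ratios of integer polynomials in $\lambda$, of degree $\mathrm{poly}(k)$ and with coefficients of $\mathrm{poly}(k)\log N$ bits. For each choice of tight constraints, require the determinant to be nonzero, substitute these ratios for the coordinates, and clear denominators by the square of the determinant. The disjunction over all choices defines $Y$, and only $\lambda_1,\lambda_2,\lambda_3$ are quantified.

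The number $y^*=\min Y$ is a boundary point of $Y$. By quantifier elimination, it is a root of a nonzero integer polynomial with coefficients of $\mathrm{poly}(k)\log N$ bits. Cauchy's bound for nonzero roots gives $y^*\ge N^{-\mathrm{poly}(k)}$. ∎

### 4.2 The partition after Line 2

Let $\psi$ be the partition at the end of Line 2. In this subsection, $N$ may be any integer with $N\ge\max\{9k,l/\gamma\}$, and $\eta_1$ is defined from it as before. By Lemma 4, $\psi$ is sound, and letters of one cell agree within $\eta_1$ on every test in $\mathrm{Comp}(\psi)$.

A cell is *mixed* if it contains at least two classes. For a class $A$ in a cell $C$, define
$$\chi_A=\mathbf 1_A-\rho(A\mid C)\mathbf 1_C,\qquad e_q(A)=[s^q]\prod_i\bigl(1+s\chi_A(x_i)\bigr),$$
where $x$ is a random example. Note that $\sum_{a\in C}\rho(a)\chi_A(a)=0$.

**Lemma 8** *Let $\mathcal E$ be a count event of probability at least $1/N$. Let $X$ be either $e_q(A)$ with $1\le q\le d$, or $e_q(A)e_{q'}(A')$ with $q,q'\in\{1,2\}$ and $A,A'$ in different cells. Then $|\mathbb E[X\mid\mathcal E]|<N^{-\kappa}$.*

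*Proof.* Functions $\chi_A$ from different cells have disjoint supports. So a positive integer multiple of $X$ equals
$$X'=\sum\chi_1(x_{i_1})\cdots\chi_t(x_{i_t}),$$
where the sum is over tuples of distinct positions, $t\le d$, $\chi_1=\chi_A$, and each $\chi_r$ is $\chi_A$ or $\chi_{A'}$. Taking $i_1$ as the hole gives
$$\mathbb E[X'\mathbf 1_{\mathcal E}]=\sum_{a\in C}\rho(a)\chi_A(a)D_a(g).$$
Here $g$ is the sum over $i_2,\dots,i_t$, multiplied by the indicator that $\mathcal E$ holds when the hole is filled from $C$. It does not depend on $a$, and it is a linear combination of at most $\sigma^{t-1}$ composition tests with coefficients of absolute value at most $l^{t-1}$.

The coefficients $\rho(a)\chi_A(a)$ have sum zero. So we may replace $D_a$ by $D_a-D_b$ for a fixed $b\in C$. This gives
$$|\mathbb E[X'\mathbf 1_{\mathcal E}]|\le l(\sigma l)^{t-1}\eta_1\le N^{-\kappa-2}.$$
Dividing by $\Pr[\mathcal E]$ completes the proof. ∎

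**Lemma 9**

1. *A pattern of weight at least $(l+1)^{k+1}/N$ has at most $k(k-1)$ occurrences of constants in each mixed cell, and has constants in at most $k$ mixed cells.*
2. *Either $\|\pi-\pi_\psi\|\le\sigma/N$, or the placements with more than $k(k-1)$ marks have total probability at most $k(l+1)\gamma^{-k^2}/N$.*

*Proof.* Let a count event $\mathcal E$ prescribe $n$ letters from a mixed cell $C$, and let $A\subset C$ be a class. Put
$$\alpha=\rho(A\mid C),\qquad\tau=\pi(A\mid C)-\alpha.$$
Both $\alpha$ and $1-\alpha$ are at least $\gamma/l\ge1/N$. Let $W_j$ be the probability of the $j$-th pattern $p_j$ given $\mathcal E$, and ignore patterns with $W_j=0$. Suppose that $p_j$ has $a_j$ occurrences of $A$ and $b_j$ occurrences of other classes in $C$. Then
$$\mathbb E\Bigl[\prod_i(1+s\chi_A(x_i))\Bigm|p_j,\mathcal E\Bigr]=f_{j,A}(s),$$
where
$$f_{j,A}(s)=(1+(1-\alpha)s)^{a_j}(1-\alpha s)^{b_j}(1+\tau s)^{n-a_j-b_j}.\tag{2}$$
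To see this, condition further on the placement and on $\psi(x)$. The letters are then independent, and exactly $n-a_j-b_j$ background letters have the law $\pi(\cdot\mid C)$. The result (2) does not depend on this further conditioning. By the same argument, if $A,A'$ lie in two different cells whose counts $\mathcal E$ prescribes, their joint generating function is $f_{j,A}(s)f_{j,A'}(s')$.

Call $(p_j,\mathcal E)$ *heavy* if its joint probability is at least $1/N$. Then $\Pr[\mathcal E]\ge1/N$ and $W_j\ge1/N$. By Lemma 8, the coefficients of degrees $1,\dots,d$ of $\sum_iW_if_{i,A}$ have absolute value less than $N^{-\kappa}$. Lemma 7 therefore gives, for a heavy pair,
$$a_j+b_j\le k(k-1),\qquad\text{and}\qquad n\le k(k-1)\ \text{ if }|\tau|\ge1/N.\tag{3}$$

(1) Let $p_j$ have the stated weight. For any choice of at most $k+1$ cells, some count event on these cells forms a heavy pair with $p_j$. The first assertion follows from (3).

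Suppose that $p_j$ has constants in distinct mixed cells $C_0,\dots,C_k$. Choose classes $A_r\subset C_r$ and a count event $\mathcal E$ on these cells such that $(p_j,\mathcal E)$ is heavy. Write
$$f_{j,A_r}=\prod_i(1+\lambda_is)=1+c_1s+c_2s^2+\cdots.$$
Then $c_1^2-2c_2=\sum_i\lambda_i^2\ge N^{-2}$. So $|c_{q_r}|\ge N^{-2}/3$ for some $q_r\in\{1,2\}$. The vectors
$$v_r=\bigl(\sqrt{W_i}\,[s^{q_r}]f_{i,A_r}\bigr)_{i\le k}\in\mathbb R^k\qquad(0\le r\le k)$$
thus have squared Euclidean length at least $N^{-5}/9$.

The Gram matrix of $k+1$ unit vectors in $\mathbb R^k$ is singular, so it has an off-diagonal entry of absolute value at least $1/k$. Hence $|\langle v_r,v_{r'}\rangle|\ge N^{-5}/(9k)\ge N^{-6}$ for some $r\ne r'$. But
$$\langle v_r,v_{r'}\rangle=\mathbb E[e_{q_r}(A_r)e_{q_{r'}}(A_{r'})\mid\mathcal E],$$
which contradicts Lemma 8.

(2) Within each class, $\pi$ and $\pi_\psi$ are proportional by Lemma 1(1). So $\|\pi-\pi_\psi\|\le\sigma/N$ if $|\tau|<1/N$ for every class in a mixed cell. Otherwise, take $A\subset C$ with $|\tau|\ge1/N$. By (3), no pair that prescribes more than $k(k-1)$ letters from $C$ is heavy. An example therefore has that many letters from $C$ with probability at most $k(l+1)/N$. A placement with more than $k(k-1)$ marks produces such an example with probability at least $\gamma^{k(k-1)+1}\ge\gamma^{k^2}$. The bound follows. ∎

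*Proof of Theorem 3.* Run Lines 1 and 2 with $N=\lceil9k(l+1)^{k+1}/(\gamma\varepsilon)\rceil$. They use only letter counts and take time $\Lambda^{\mathrm{poly}(k)}$. A class outside the mixed cells is itself a cell, so Lemma 9(1) gives the theorem. ∎

## 5 Splitting by Alignments and Fitting

In this section, we complete the proof of Theorem 2. We first show that the functions $F_z$ detect every large difference between mixtures.

**Lemma 10** *Let $\mu_1,\dots,\mu_n$ be distributions with sum $S$, and put $F_z=\mu_z/S$. Let $G$ be the difference of two mixtures of conditional distributions $\mu_z(\cdot\mid X)$, each with $\mu_z(X)\ge b>0$. Then*
$$\|G\|^2\le\frac{2n}{b}\max|G(F_z\mathbf 1_X)|,$$
*where the maximum is over the pairs $(z,X)$ used in the mixtures.*

*Proof.* By the Cauchy–Schwarz inequality on the support of $S$,
$$\|G\|^2\le n\sum_xG(x)^2/S(x)=n\,G(G/S).$$
The function $G/S$ is a linear combination of the functions $F_z\mathbf 1_X/\mu_z(X)$, and the absolute values of the coefficients have sum at most $2$. ∎

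### 5.1 The partition after Line 3

Let $\psi_1$ and $\psi_2$ be the partitions after Lines 2 and 3. Fix a good guess from Line 3. A *patch* is a distribution $\hat\mu_z(\cdot\mid x_I=w)$, where $z$ is a placement of this guess, $I$ has at most $k^3$ positions, and the condition has positive probability. Every letter that is possible at a position has probability at least $\gamma^2/l$ there. So the condition has probability at least $(\gamma^2/l)^{k^3}$.

**Lemma 11** *Some mixture $D'$ of patches satisfies $\|D-D'\|\le\xi$.*

*Proof.* Discard the placements of patterns whose weight is less than $\theta$ or less than $(l+1)^{k+1}/N$. If the first alternative of Lemma 9(2) fails, also discard the placements with more than $k(k-1)$ marks. Moving the discarded probability to an arbitrary patch changes $D$ by at most
$$2k\theta+\bigl(2k(l+1)^{k+1}+2k(l+1)\gamma^{-k^2}\bigr)/N.$$

For each remaining placement $z$, let $I$ contain the positions of constants in mixed cells. If the first alternative fails, let it also contain the marked positions. By Lemma 9, $I$ has at most $k^2(k-1)+k(k-1)\le k^3$ positions.

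A constant outside $I$ is a cell, so its position has the same law under $\mu_z$ and $\hat\mu_{\psi_1(z)}$. Marked positions outside $I$ occur only under the first alternative. At these positions, replace $\pi$ by $\pi_{\psi_1}$, and then by the background of the guess. This changes the mixture by at most $l\sigma/N+8kl\theta$. After this replacement, conditioning on the letters in $I$ gives a patch. The total change is at most $K/N+10kl\theta\le\xi$. ∎

**Lemma 12** *The partition $\psi_2$ is sound, and $\|D-DR_{\psi_2}\|\le\varepsilon/2$.*

*Proof.* Soundness follows from Lemma 4. Write $R=R_{\psi_2}$, and let the operators $R_i$ refer to $\psi_2$. By Lemmas 1(2) and 4, every alignment function $h$ satisfies
$$|(D-DR_i)(h)|\le l\eta_2.$$

Let $h=F_z\mathbf 1[x_I=w]$. Since $\psi_2$ refines $\psi_1$, redrawing letters does not change $F_z$. Thus only the operators $R_i$ with $i\in I$ affect $h$. Averaging $h$ over some of them gives a linear combination of at most $\sigma^{k^3}$ alignment functions, with coefficients in $[0,1]$. Applying the operators one at a time, we obtain
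$$|(D-DR)(h)|\le k^3\sigma^{k^3}l\eta_2=\xi.$$

Take $D'$ from Lemma 11. The distribution $D'R$ is also a mixture of patches. Indeed, the law of an unconditioned position is a mixture of the laws $\rho(\cdot\mid C)$ with $C\in\psi_1$, which $R$ preserves. A conditioned letter stays in its cell of $\psi_1$.

The difference $G=D'-D'R$ satisfies $|G(h)|\le3\xi$ for every alignment function $h$. Lemma 10 gives $\|G\|^2\le3B\xi=\varepsilon^2/16$. Hence
$$\|D-DR\|\le2\xi+\varepsilon/4\le\varepsilon/2.\qquad∎$$

### 5.2 Proof of Theorem 2

Put $\psi=\psi_2$. By Lemma 5, Line 4 has a good guess. In $DR_\psi$, move the probability of the patterns of weight less than $\theta$ to the others, and substitute the background of this guess. We obtain a mixture $D^*$ of its distributions $\hat\mu_z$ with
$$\|D^*-DR_\psi\|\le10kl\theta.$$

Every $F\in\Phi$ depends only on $\psi(x)$, so $D(F)=DR_\psi(F)$. The linear program for the good guess therefore has value at most $10kl\theta+2\theta$. Let $D^\circ$ be the mixture of distributions $\hat\mu_z$ chosen by Fit. Its value is no larger, and so
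$$|(D^\circ-D^*)(F)|\le20kl\theta+4\theta\le24kl\theta\qquad(F\in\Phi).$$
Apply Lemma 10, without conditioning, to the pair formed by the chosen guess and the good guess. It gives
$$\|D^\circ-D^*\|^2\le96Mkl\theta\le3B\xi=\varepsilon^2/16.$$

Using $\rho'$ in place of $\rho$ changes $D^\circ$ by at most $l\theta$. Together with Lemma 12, we obtain
$$\|D-\hat D\|\le\varepsilon/2+10kl\theta+\varepsilon/4+l\theta\le\varepsilon.$$
The time bound was shown in Section 3.2. Finally, letters in one cell satisfy $\|D_a-D_b\|\le4l\varepsilon/\gamma$ by Lemma 1(3). If this is less than $\Delta$, then no cell is mixed, and $\psi=\varphi$. ∎

## 6 The Parameters of the Hypothesis Space

### 6.1 Automatic selection

We now remove the knowledge of $k$ and $m$. The learner receives a time budget instead, and any sufficiently large budget works. The selection step uses the standard comparison by Scheffé sets [9].

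**Corollary 13** *There is an algorithm that takes a budget $T$ in place of $k,m$ and runs in time polynomial in $T$ and $\Lambda$. For every $k,m$, there is a polynomial $T_{k,m}$ such that the following holds whenever $T\ge T_{k,m}(\Lambda)$. On a $(k,m)$-source with frequencies at least $\gamma$, with probability at least $1-2\delta$, the algorithm returns a $(k',m')$-source with a sound indexing,*
$$k'+m'\le k+m,\qquad\text{and}\qquad\|D-\hat D\|\le5\varepsilon.$$
*In that case, the indexing is $\varphi$ whenever $\varepsilon<\gamma\Delta/(20l)$.*

*Proof.* For all $k',m'\le T$, run $\mathrm{Learn}(k',m')$ for at most $T$ steps, with failure probability $\delta2^{-k'-m'}$. Lemma 4 does not require correct parameters. So with probability at least $1-\delta$, all outputs have sound indexings, and the run with the true parameters finishes with error at most $\varepsilon$.

Let $D^1,D^2,\dots$ be the output distributions, and put $X_{ij}=\{x:D^i(x)>D^j(x)\}$. These distributions can be evaluated and sampled efficiently. Estimate all $|D^i(X_{ij})-D(X_{ij})|$ within $\varepsilon/2$, with failure probability at most $\delta$. Accept $D^i$ if its estimates are at most $\varepsilon$ for every $j$. Return an accepted output with the least $k'+m'$.

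The output $D^j$ for the true parameters is accepted. Any accepted $D^i$ satisfies
$$\|D^i-D^j\|=2\bigl(D^i(X_{ij})-D^j(X_{ij})\bigr)\le4\varepsilon.$$
This gives the error bound. The last assertion follows from Lemma 1(3). ∎

### 6.2 Dependence on $m$ and $k$

The bound in Theorem 3 is independent of $m$. For the classes that it leaves unresolved, an exponent that grows linearly with $m$ is unavoidable.

**Theorem 14** *Let $l>m\ge2$ and $\sigma=3$. Suppose that a learner finds the indexing, with probability at least $2/3$, for every $(2,m)$-source with frequencies at least $1/(2l)$ and gap at least $1/(4l)$. Then it needs at least $\bigl(\frac23\binom{l-1}{m-1}\bigr)^{1/2}$ examples.*

*Proof.* Let $\Sigma=\{a,b,c\}$, $\pi(c)=1/(2l)$ and $\pi(a)=\pi(b)$. Let $A,B,C$ be the singleton classes. Consider the patterns $A{*}C{*}\cdots C{*}$ and $B{*}C{*}\cdots C{*}$, each with $m-1$ occurrences of $C$. Their placements of length $l$ correspond to the $(m-1)$-subsets $I$ of $\{2,\dots,l\}$.

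For a function $g$ from these subsets to $\{A,B\}$, the source $D^g$ chooses $I$ uniformly and uses the pattern that starts with $g(I)$. The source $D^0$ also chooses $I$ uniformly, but has $A\cup B$ as one class and as its first constant. All these sources have frequencies at least $1/(2l)$.

With probability at least $1/2$, no background letter is $c$. So the contexts with exactly $m-2$ letters $c$ have probability at least $1/(2l)$ for $c$, and zero for $a$ and $b$. For $D^g$, assume by symmetry that $g(I)=A$ for at least half of the subsets. Consider the contexts whose hole is first and whose letters $c$ occupy exactly such a subset. They have probability at least $1/(4l)$ for $a$, and zero for $b$. Thus all gaps are at least $1/(4l)$.

Choose $g$ uniformly at random. Then $n$ examples from $D^g$ and $n$ examples from $D^0$ can be coupled to agree unless some subset is chosen twice. This has probability at most $n^2/\bigl(2\binom{l-1}{m-1}\bigr)$. The indexings differ, so this probability must be at least $1/3$. ∎

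For $k$, we have only evidence. Add the pattern `*`, placed with length $t$, to the parity example of Section 1. Then $k=2^{t-1}+1$, and the examples are noisy random parity equations on $t$ of $\sigma$ unknown bits. For planted problems of this kind, Feldman, Perkins and Vempala [11] prove lower bounds for statistical algorithms with exponents that grow with $t$. We therefore do not expect an exponent independent of $k$.

## 7 Conclusion

We have shown that, for fixed $k$ and $m$ and inverse polynomial letter frequencies, sources of indexed regular patterns can be learned from positive examples in polynomial time. The indexing, the background, and the values of $k$ and $m$ need not be supplied. The indexing is recovered exactly when its gap is inverse polynomial.

The exponents in our bounds are large, and we report no experiments. The proof also uses the independence of the background letters, and the assumption that motifs and background have the same letter proportions within each class. Finding the best exponent in $k$, and treating Markov backgrounds and mutated motifs, remain open problems.

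## References

[1] H. Arimura, R. Fujino, T. Shinohara, and S. Arikawa. Protein motif discovery from positive examples by minimal multiple generalization over regular patterns. In *Proc. Genome Informatics Workshop*, 1994.

[2] H. Arimura, T. Shinohara, and S. Otsuki. Finding minimal generalizations for unions of pattern languages and its application to inductive inference from positive data. In *Proc. the 11th STACS*, LNCS 775, pp. 649–660, 1994.

[3] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer, 2006.

[4] A. Brāzma, E. Ukkonen, and J. Vilo. Discovering unbounded unions of regular pattern languages from positive examples. In *Proc. the 7th ISAAC*, LNCS 1178, 1996.

[5] P. F. Brown, V. J. Della Pietra, P. V. deSouza, J. C. Lai, and R. L. Mercer. Class-based n-gram models of natural language. *Computational Linguistics*, 18, 1992.

[6] W. D. Brownawell and D. W. Masser. Vanishing sums in function fields. *Math. Proc. Cambridge Philos. Soc.*, 100, 1986.

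[7] J. Case, S. Jain, R. Reischuk, F. Stephan, and T. Zeugmann. Learning a subclass of regular patterns in polynomial time. *Theoretical Computer Science*, 364, pp. 115–131, 2006.

[8] S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. In *Proc. the 51st STOC*, 2019.

[9] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[10] J. Feldman, R. O'Donnell, and R. A. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM J. Comput.*, 37, 2008.

[11] V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *SIAM J. Comput.*, 47, 2018.

[12] J. Kyte and R. F. Doolittle. A simple method for displaying the hydropathic character of a protein. *J. Mol. Biol.*, 157, pp. 105–132, 1982.

[13] C. E. Lawrence and A. A. Reilly. An expectation maximization (EM) algorithm for the identification and characterization of common sites in unaligned biopolymer sequences. *Proteins*, 7, 1990.

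[14] S. Shimozono and S. Miyano. Complexity of finding alphabet indexing. *IEICE Trans. Information and Systems*, E78-D, 1995.

[15] S. Shimozono, A. Shinohara, T. Shinohara, S. Miyano, S. Kuhara, and S. Arikawa. Knowledge acquisition from amino acid sequences by machine learning system BONSAI. *Trans. Information Processing Society of Japan*, 35, 1994.

[16] K. Stratos, D. Kim, M. Collins, and D. Hsu. A spectral algorithm for learning class-based n-gram models of natural language. In *Proc. the 30th UAI*, 2014.

[17] J. Uemura and M. Sato. Compactness and learning of classes of unions of erasing regular pattern languages. In *Proc. the 13th ALT*, 2002.

[18] M. Voorhoeve and A. J. van der Poorten. Wronskian determinants and the zeros of certain functions. *Indagationes Mathematicae*, 37, 1975.
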